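# Neural Network Approximation: One Exponential Neuron Is Worth a Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Floor-Exponential-Step (FLES) networks approximate continuous functions on $[0,1]^d$ with three hidden layers and very few neurons, but the known constructions use weights whose length is exponential in $d$. We ask whether the same networks admit short weights when the target has a short description. We show that a FLES network with hidden widths $(d,1,2)$ approximates every function in the Barron class within $L^2$-error $\varepsilon$, using rational parameters with $\mathcal O(d\,\varepsilon^{-2}\log^4(d/\varepsilon))$ bits in total. The implied constant is absolute. When $d\gtrsim\log(1/\varepsilon)$, no encoding of the class improves on this bound by more than logarithmic factors. A polynomial bound also holds in the uniform norm, and the networks can be evaluated in polynomial time. The proof shows that one exponential neuron, which receives a single linear form, can reproduce a hidden layer of any width. Finally, we show that every quantized network with $L$ hidden layers is computed exactly by a chain of $d+2L+1$ floor and exponential neurons with weights of polynomial length. On Boolean inputs, such chains of bounded length compute precisely the class non-uniform $\mathsf{TC}^0$.

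## 1. Introduction

This paper studies how many bits the weights of a very small neural network must have in high dimension. Shen, Yang, and Zhang [16] introduced FLES networks, whose activation functions are
$$\sigma_1(t)=\lfloor t\rfloor,\qquad \sigma_2(t)=2^t,\qquad \sigma_3(t)=\mathbf 1_{t-\lfloor t\rfloor\ge 1/2}.$$
They proved that three hidden layers, of widths $d$, $1$, and $N$, approximate Lipschitz functions on $[0,1]^d$ with error $\mathcal O(\sqrt d\,2^{-N})$. The first layer locates the input in a grid, the exponential neuron turns that location into a binary shift, and the last layer reads a table stored in the weights. The network size is free of the curse of dimensionality, but each target-dependent weight has about $2^{dN}$ binary digits. The authors of [16] point out this difficulty and raise the possibility of more reasonable weights.

For the whole Lipschitz class, exponentially many bits are unavoidable, and recent fixed-size networks attain the optimal order $\varepsilon^{-d}$ [4, 10]. These constructions also store data for every grid cell. Their bounds therefore stay exponential in $d$ even when the target is an ordinary one-hidden-layer network of moderate width. This suggests the following question.

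> *If a high-dimensional function has a short description, can the three-hidden-layer FLES network approximate it with equally short weights?*

The obstacle is the second hidden layer. A sum of $m$ ridge functions involves $m$ unrelated directions, whereas the exponential neuron receives one linear form. We show that this bottleneck costs almost nothing.

Let $K,S,q\in\mathbb N^+$ with $q\ge3$ odd, and let $A,w_1,\dots,w_d\in\{0,\dots,q-1\}$. We consider
$$\phi(\boldsymbol x)=S\Big(\tfrac1q\,\sigma_1(Ay)-\sigma_1\big(\tfrac Aq\,y\big)-\tfrac12\Big),\qquad y=\sigma_2\Big(\sum_{i=1}^d w_i\,\sigma_1(Kx_i)\Big).\tag{1}$$
This is a FLES network with hidden widths $(d,1,2)$. Since $y$ is an integer, $\phi=S(\{Ay/q\}-\frac12)$, where $\{\cdot\}$ denotes the fractional part.

To describe the targets, put $\bar{\boldsymbol x}=\boldsymbol x-(\frac12,\dots,\frac12)$. For $r\in\{1,2\}$, let $\mathcal B_r^d$ be the closed convex hull in $C([0,1]^d)$ of the functions
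$$g(\boldsymbol v\cdot\bar{\boldsymbol x}),\qquad \|\boldsymbol v\|_r\le1,\quad g:\mathbb R\to\mathbb R\text{ is }1\text{-Lipschitz},\quad |g(0)|\le1 .$$
We call $\mathcal B_r^d$ the Barron class, since it contains both classes that usually carry this name:

- the Fourier integrals $\operatorname{Re}\int e^{\mathrm i\boldsymbol\omega\cdot\boldsymbol x}d\mu(\boldsymbol\omega)$ with $\int\max\{1,\|\boldsymbol\omega\|_r\}\,d|\mu|\le1$, as in [1];
- the ReLU networks $\sum_jc_j\max\{0,\boldsymbol v_j\cdot\bar{\boldsymbol x}+b_j\}$ of any width with $\sum_j|c_j|(\|\boldsymbol v_j\|_r+|b_j|)\le1$, and their uniform limits.

Throughout, $\log$ has base $2$, and $C,c$ denote positive absolute constants that may change from line to line.

**Theorem 1.1.** *Let $d\in\mathbb N^+$ and $\varepsilon\in(0,\frac12)$.*

1. *For every $f\in\mathcal B_2^d$, there is a network $\phi$ of the form (1) with*
$$\|\phi-f\|_{L^2([0,1]^d)}\le\varepsilon\qquad\text{and}\qquad\log q\le C\,\varepsilon^{-2}\log^4(d/\varepsilon).$$
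2. *For every $f\in\mathcal B_1^d$, there is a network $\phi$ of the form (1) with*
$$\sup_{\boldsymbol x\in[0,1]^d}|\phi(\boldsymbol x)-f(\boldsymbol x)|\le\varepsilon\qquad\text{and}\qquad\log q\le C\,d\,\varepsilon^{-2}\log^4(d/\varepsilon).$$

*In both cases $K,S\le(d/\varepsilon)^C$, and $K,S,q$ depend only on $d$ and $\varepsilon$.*

The target enters only through $d+1$ residues modulo $q$. The network in part 1 therefore has $\mathcal O(d\varepsilon^{-2}\log^4(d/\varepsilon))$ bits in total. By Theorem 2.1 below, this is optimal in both $d$ and $\varepsilon$, up to logarithmic factors, once $d\ge C\log(1/\varepsilon)$.

The same construction absorbs a given hidden layer at a cost that is nearly linear in its width.

**Corollary 1.2.** *Suppose $\rho:\mathbb R\to\mathbb R$ extends to a bounded holomorphic function on a strip around $\mathbb R$, as do $\tanh$, the logistic function, $\sin$, and the Gaussian. Let*
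$$F(\boldsymbol x)=\sum_{j=1}^mc_j\,\rho(\boldsymbol v_j\cdot\boldsymbol x+b_j),\qquad |c_j|\le1,\quad\|\boldsymbol v_j\|_1\le V,\quad V\ge1 .$$
*For every $\varepsilon\in(0,\frac12)$, some network of the form (1) satisfies $|\phi-F|\le\varepsilon$ on $[0,1]^d$, with*
$$\log q\le C_\rho\,m\,V^2\log^3(dmV/\varepsilon)\qquad\text{and}\qquad K,S\le(dmV/\varepsilon)^{C_\rho}.$$

For bounded $V$, the roughly $md$ weights of $F$ are thus replaced by about $d$ integers with about $m$ digits each, up to logarithmic factors.

Section 2 discusses the scope and optimality of these results and compares them with earlier work. Section 3 contains their proofs. Section 4 treats deeper networks, and Section 5 concludes.

## 2. Discussion

### 2.1. Application scope in machine learning

With real parameters, FLES networks have infinite VC-dimension [16], so their small size gives no control of the generalization error. Theorem 1.1 identifies a subfamily with only $q^{d+1}$ members that still approximates the Barron class. Take a loss with values in $[0,1]$ and $n$ independent samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical and expected risks differ by
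$$\mathcal O\Big(\sqrt{\big(d\log q+\log(1/\delta)\big)/n}\Big)$$
throughout this subfamily. Hence a sample size polynomial in $d$ and $1/\varepsilon$ suffices.

We make no claim about the optimization error. The weights are found by arithmetic, and we do not show that gradient methods can find them.

### 2.2. Connection between approximation error and bit length

A scheme that stores each approximant in $b$ bits produces at most $2^b$ functions. The next bound therefore applies to every architecture and every activation function. It follows from a standard packing argument, which is included in Section 3.4 for completeness.

**Theorem 2.1.** *Let $0<\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$. If every $f\in\mathcal B_2^d$ is within $L^2$-distance $\varepsilon$ of a member of a finite set $\mathscr F$, then*
$$\log|\mathscr F|\ge c\,\frac{d\,\varepsilon^{-2}}{\log(1/\varepsilon)} .$$

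Our optimality claim is restricted to $L^2$ and to this high-dimensional regime. For fixed $d$ and $\varepsilon\to0$, the entropy exponents of Barron-type classes are slightly smaller than $2$ [17]. We do not know whether the extra factor $d$ in part 2 of Theorem 1.1 is needed.

### 2.3. Further interpretation of the results

First, the networks are cheap to evaluate. Although $y$ in (1) is enormous, only $y\bmod q$ matters. Given the integers $k_i=\lfloor Kx_i\rfloor$, one modular exponentiation yields $\phi(\boldsymbol x)$ exactly. In Theorem 1.1 this takes time polynomial in $d$ and $1/\varepsilon$.

Second, the enormous hidden value can be removed from the network itself. Put $g_i=2^{w_i}\bmod q$ and
$$y'=\sigma_2\Big(\sum_{i=1}^d(\log g_i)\,k_i\Big)=\prod_{i=1}^dg_i^{k_i}\le q^{dK}.$$
Then $y'\equiv y\pmod q$, so
$$\{Ay/q\}=\tfrac1q\,\sigma_1\big(Ay'+\tfrac12\big)-\sigma_1\big(\tfrac1q(Ay'+\tfrac12)\big).$$
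Round each weight $\log g_i$ to within $(4dKq^{dK+1})^{-1}$. This changes $Ay'$ by at most $\frac14$, so neither floor changes. The same function $\phi$ is therefore computed by a $(d,1,2)$ network whose weights have $\mathcal O(dK\log q+\log S)$ bits and whose hidden values are at most $q^{dK+1}+1$. These lengths are no longer nearly optimal, but they remain polynomial in $d$ and $1/\varepsilon$.

Third, Theorem 1.1 transfers to the original architecture of [16]. The $j$-th binary digit of $\{t\}$ is $\sigma_3(2^{j-1}t)$, and hence
$$\{Ay/q\}=\sum_{j\ge1}2^{-j}\sigma_3(a_jy),\qquad a_j=\{2^{j-1}A/q\}.$$
Keeping $N=\lceil\log(S/\varepsilon)\rceil$ terms adds at most $\varepsilon$ to the error.

### 2.4. Discussion on the literature

Using the Kolmogorov–Arnold superposition theorem, Maiorov and Pinkus [13] obtained universal networks of fixed size from an activation that lists a dense set of functions. An activation of this kind could also list an $\varepsilon$-net of the Barron class, but the cost would then move into evaluating the activation. Here the activations are just $\lfloor t\rfloor$ and $2^t$.

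Yarotsky [19] proved fixed-size universality for the floor function combined with any non-polynomial analytic function. Beknazaryan [2] bounded the weights for a specially constructed activation. Table 1 lists the more recent quantitative results. The closest is that of Cheng, Wang, and Wang [4], who use floor and exponential operations, rational weights, and the same widths $(d,1,2)$. Fan, Li, Wang, and Wang [6] use the Chinese remainder theorem with one modulus per grid cell. Our moduli correspond to polynomial degrees in Section 3 and to neurons in Section 4, so no table indexed by the grid is ever stored.

| Paper | Architecture | Targets | Length of the parameters |
|---|---|---|---|
| [16] | $(d,1,N)$ | Lipschitz, error $\mathcal O(2^{-N})$ | about $N2^{dN}$ |
| [6] | width $\max\{d,4\}$, depth $5$ | Lipschitz | $\mathcal O(\varepsilon^{-2d}\log(1/\varepsilon))$ |
| [10] | six hidden layers | Lipschitz, in $L^p$ | $\Theta(\varepsilon^{-d})$ |
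| [4] | $(d,1)$, special activation | Lipschitz | $\Theta(\varepsilon^{-d})$ |
| [4] | $(d,1,2)$ | Lipschitz | $\mathcal O(\varepsilon^{-d}\log(1/\varepsilon))$ |
| this paper | $(d,1,2)$ | $\mathcal B_2^d$, in $L^2$ | $\mathcal O(d\varepsilon^{-2}\log^4(d/\varepsilon))$ |
| this paper | $(d,1,2)$ | $\mathcal B_1^d$ | $\mathcal O(d^2\varepsilon^{-2}\log^4(d/\varepsilon))$ |

*Table 1. For [6, 10], the last column is the logarithm of the largest parameter. Constants in the first five rows may depend on $d$.*

Mao and Xu [14] examine the curse of dimensionality for neural networks in terms of bits. To our knowledge, Theorem 1.1 is the first result in which a fixed-size network with elementary activations avoids the curse in that sense on the Barron class.

Several ingredients come from elsewhere. The sampling step is Maurey's argument, as used in [1]. Packing many real numbers into the conjugates of one algebraic integer is an idea from homomorphic encryption [5]. The fact that one short vector of an ideal lattice generates a full set of short vectors is familiar from lattice cryptography [12]. Adding periodic digit sequences as rational numbers appears in the theory of feedback-with-carry shift registers [8].

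Integer division is also known to be a powerful primitive. It permits polynomial evaluation in a constant number of operations (see [11]), and with exponentiation and the other arithmetic operations it generates the Kalmár elementary functions [15]. Those constructions multiply and divide input-dependent quantities, which are not operations of a FLES neuron.

## 3. Theoretical Analysis

After fixing notation, we derive Theorem 1.1 and Corollary 1.2 from Theorem 3.1, a statement about sums of ridge polynomials. Theorem 3.1 is proved in Section 3.3.

### 3.1. Notations and classical facts

- For $t\in\mathbb R$ or $t\in\mathbb R/\mathbb Z$, $\|t\|_{\mathbb T}$ is the distance from $t$ to the nearest integer.
- For an odd prime $p$, $\mathbb Z_p\subset\mathbb Q_p$ are the $p$-adic integers and numbers, and $\operatorname{ord}_p$ is the valuation.
- For $t\in\mathbb Q_p$, choose $t'\in\mathbb Z[1/p]$ with $t-t'\in\mathbb Z_p$, and put $\chi_p(t)=t'\bmod1$. The map $\chi_p:\mathbb Q_p\to\mathbb R/\mathbb Z$ is additive and vanishes on $\mathbb Z_p$.
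- The series $\exp_p(t)=\sum_\ell t^\ell/\ell!$ converges on $p\mathbb Z_p$ and turns sums into products. It maps $p^\kappa\mathbb Z_p$ into $1+p^\kappa\mathbb Z_p$ for $\kappa\ge1$ [9].
- If $g>1$ is an integer with $g\equiv1\pmod p$, then
$$\operatorname{ord}_p(g^t-1)=\operatorname{ord}_p(g-1)+\operatorname{ord}_p t\qquad\text{for }t\in\mathbb N^+.\tag{2}$$
Consequently, if $\nu=\operatorname{ord}_p(g-1)\le N$, then $g$ has order $p^{N-\nu}$ modulo $p^N$. Its powers are therefore all the residues congruent to $1$ modulo $p^\nu$.
- The $k$-th prime is at most $Ck\log(2k)$ (Chebyshev).

We also use three facts about approximation on $[-1,1]$ [3, 18].

- (Jackson) A $T$-Lipschitz function is within $2T/D$ of a polynomial of degree at most $D$.
- (Bernstein) A function holomorphic and bounded by $M$ in the Bernstein ellipse with parameter $\varrho>1$ is within $2M\varrho^{-D}/(\varrho-1)$ of such a polynomial.
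- (Markov) If $\deg Q\le D$, then $\max|Q'|\le D^2\max|Q|$.

If $\deg Q\le D$ and $|Q|\le1$ on $[-1,1]$, then Taylor's formula and repeated use of Markov's inequality give
$$|Q(u+\delta)-Q(u)|\le e^{D^2|\delta|}-1\qquad\text{for }u\in[-1,1],\ \delta\in\mathbb C.\tag{3}$$

### 3.2. Proof of Theorem 1.1 and Corollary 1.2

The next theorem says that a ridge polynomial of degree $D$ costs about $D^2$ digits of the modulus, whatever its direction.

**Theorem 3.1.** *Let $H\ge2$ be an integer and $1\le d,m\le H$. For $j=1,\dots,m$, let*
$$u_j(\boldsymbol x)=b_{j0}+\sum_{i=1}^db_{ji}x_i\qquad\text{with }|b_{ji}|\le H\text{ for }0\le i\le d,$$
*and let $P_j$ be a real polynomial of degree at most $D_j\in\{1,\dots,H\}$ with $|P_j|\le H$ on $[-1,1]$. Put*
$$G=\{\boldsymbol x\in[0,1]^d:\ |u_j(\boldsymbol x)|\le1\text{ for all }j\}.$$
*Then there is a network $\phi$ of the form (1) such that*
$$\Big|\phi(\boldsymbol x)-\sum_{j=1}^mP_j(u_j(\boldsymbol x))\Big|\le\frac1H\quad\text{on }G,\qquad\log q\le C\log H\sum_{j=1}^mD_j^2 .$$
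*Moreover, $S=4H^2$ and $K\le H^C$, and $K,q$ depend only on $H,D_1,\dots,D_m$.*

We first prove the main results assuming Theorem 3.1. The degree-$D$ component of a Lipschitz function has amplitude about $1/D$, so about $(D\varepsilon)^{-2}$ sampled directions suffice for it. At a cost of $D^2$ each, every dyadic scale contributes about $\varepsilon^{-2}$ digits.

**Proof of Theorem 1.1.** Let $f\in\mathcal B_r^d$ and $\Lambda=\log(d/\varepsilon)\ge1$. Put $T=1$ if $r=1$. If $r=2$, put $T=C_1\sqrt\Lambda$, where the absolute constant $C_1\ge1$ is chosen in Step 3.

At the cost of a uniform error $\varepsilon/4$, we may assume that $f(\boldsymbol x)=\mathbb E\,g(\boldsymbol v\cdot\bar{\boldsymbol x})$ for a finitely supported random pair $(g,\boldsymbol v)$ as in the definition of $\mathcal B_r^d$. Note that $|g(\boldsymbol v\cdot\bar{\boldsymbol x})|\le2d$.

Write $u=\boldsymbol v\cdot\bar{\boldsymbol x}/T$. If $r=1$, then $|u|\le\frac12$ on the cube. If $r=2$, Hoeffding's inequality gives, for each $\boldsymbol v$,
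$$\operatorname{vol}\{\boldsymbol x\in[0,1]^d:|u|>1\}\le2e^{-2T^2}.\tag{4}$$

**Step 1: Decompose into scales.** Let $L=\lceil\log(16T/\varepsilon)\rceil$. For $0\le\ell\le L$, let $J_\ell^g$ be a Jackson polynomial of degree at most $2^\ell$ for $t\mapsto g(Tt)$ on $[-1,1]$. Put $P_0^g=J_0^g$ and $P_\ell^g=J_\ell^g-J_{\ell-1}^g$ for $\ell\ge1$. Then $|P_\ell^g|\le6T2^{-\ell}$ on $[-1,1]$. Define
$$Y_\ell(\boldsymbol x)=P_\ell^g(u)\mathbf 1_{|u|\le1},\qquad f_1=\sum_{\ell=0}^L\mathbb E\,Y_\ell .$$
Since $2T2^{-L}\le\varepsilon/8$, we have $|f-f_1|\le\varepsilon/8$ on the cube if $r=1$. If $r=2$, then (4) gives
$$\|f-f_1\|_{L^2}\le\varepsilon/8+2\sqrt2\,d\,e^{-T^2}.$$

**Step 2: Sample each scale.** For $\eta\in(0,\varepsilon/8]$, let
$$m_\ell=\big\lceil36(L+1)T^24^{-\ell}\eta^{-2}\big\rceil .$$
Let $f_2$ be the sum over $\ell$ of the averages of $m_\ell$ copies of $Y_\ell$, all copies being independent. Then $\mathbb Ef_2=f_1$ and $\sum_\ell(6T2^{-\ell})^2/m_\ell\le\eta^2$. Hence, for each $\boldsymbol x$ and $t>0$,
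$$\operatorname{Var}f_2(\boldsymbol x)\le\eta^2,\qquad\mathbb P\big(|f_2(\boldsymbol x)-f_1(\boldsymbol x)|>t\big)\le2e^{-t^2/(2\eta^2)}.$$

If $r=2$, take $\eta=\varepsilon/8$. Integrating the variance bound shows that some realization has $\|f_2-f_1\|_{L^2}\le\varepsilon/8$.

If $r=1$, take $\eta=c\varepsilon/\sqrt{d\Lambda}$. By Markov's inequality for polynomials, $Y_\ell$ is $6\cdot2^\ell$-Lipschitz with respect to $\|\cdot\|_\infty$. Thus $f_2-f_1$ is $C/\varepsilon$-Lipschitz. To bound it by $\varepsilon/8$ on the cube, it suffices to bound it by $\varepsilon/16$ on a grid with at most $(C/\varepsilon^2)^d$ points. For small $c$, the union bound shows that some realization has this property.

In either case, fix such a realization. Since $2^L\le32T/\varepsilon$,
$$\sum_{\ell=0}^Lm_\ell4^\ell\le C(L+1)^2T^2\eta^{-2}.\tag{5}$$

**Step 3: Encode the sample.** Apply Theorem 3.1 to the $m=\sum_\ell m_\ell$ sampled polynomials $P_\ell^g/m_\ell$, their affine forms $u$, and the degree bounds $2^\ell$. The choice $H=\max\{d,m,2^L\}$ satisfies all its hypotheses. The sum of these ridge polynomials equals $f_2$ on $G$, so $|\phi-f_2|\le1/H\le\varepsilon/16$ there.

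If $r=1$, then $G=[0,1]^d$, and the total uniform error is at most $9\varepsilon/16$.

If $r=2$, the complement of $G$ has volume at most $2He^{-2T^2}$ by (4). On it, $|\phi-f_2|\le2H^2+12T\le3H^2$. The total $L^2$-error is therefore at most
$$\tfrac9{16}\varepsilon+\sqrt2\,(2d+3H^{5/2})\,e^{-T^2}.$$
Here $H\le C(Td/\varepsilon)^3$, with $C$ independent of $C_1$. Since $T^2=C_1^2\log(d/\varepsilon)$ and $d/\varepsilon\ge2$, a large absolute $C_1$ makes the error at most $\varepsilon$.

With $C_1$ fixed, both $L+1$ and $\log H$ are at most $C\Lambda$. The right side of (5) is at most $C\Lambda^3\varepsilon^{-2}$ if $r=2$, and at most $Cd\Lambda^3\varepsilon^{-2}$ if $r=1$. Theorem 3.1 now gives the stated bounds. The numbers $H$ and $m_\ell$ do not depend on $f$, so neither do $K,S,q$. ∎

**Proof of Corollary 1.2.** Put $u_j=\boldsymbol v_j\cdot\boldsymbol x/V$, so that $G=[0,1]^d$. Each function $u\mapsto c_j\rho(Vu+b_j)$ is holomorphic and bounded by $C_\rho$ in the Bernstein ellipse with parameter $1+c_\rho/V$. It is therefore within $\varepsilon/(2m)$ of a polynomial of degree at most $D=\lceil C_\rho V\log(mV/\varepsilon)\rceil$. Apply Theorem 3.1 with
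$$H=\big\lceil\max\{d,\ m,\ D,\ 2/\varepsilon,\ 1+\textstyle\sup_{\mathbb R}|\rho|\}\big\rceil .$$
The total error is at most $\varepsilon$, and $\log q\le CmD^2\log H$. ∎

### 3.3. Proof of Theorem 3.1

We work in the ring $\mathcal R_n=\mathbb Z[X]/(X^n-2)$. For $z=\sum_{s=0}^{n-1}z_sX^s\in\mathcal R_n$, write $\|z\|_1=\sum_s|z_s|$. Then
$$\|zz'\|_1\le2\|z\|_1\|z'\|_1 .\tag{6}$$
An element of $\mathcal R_n$ can be evaluated at any root of $X^n-2$, whether complex or $p$-adic. The construction uses both kinds of root and has four parts.

1. Pack the affine forms $u_j(\boldsymbol x)$ into one element $z\in\mathcal R_n$, as its values at different complex roots.
2. Represent $z$ by its value at one $p$-adic root $\theta$. Any real linear functional of $z$ can be read, approximately and modulo $1$, from a multiple of $z(\theta)$.
3. Apply $\exp_p$, whose series produces all the powers of $z(\theta)$. One multiplier selects a separate functional for each power.
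4. Use a different prime for each dyadic range of degrees, and merge the results into one power of $2$.

The first proposition takes the place of the bit extraction in [16].

**Proposition 3.2.** *Let $p$ be an odd prime, $n,E\in\mathbb N^+$, and $\theta\in\mathbb Z_p$ with $\theta^n=2$. For all $c_0,\dots,c_{n-1}\in\mathbb R$, there is $a\in\mathbb Z$ with*
$$\big\|\chi_p(a\theta^sp^{-E})-c_s\big\|_{\mathbb T}\le n\,p^{-E/n}\qquad\text{for }0\le s<n .$$

**Proof.** Let $\Gamma$ be the set of $(v_0,\dots,v_{n-1})\in\mathbb R^n$ for which some $a\in\mathbb Z$ satisfies $v_s\bmod1=\chi_p(a\theta^sp^{-E})$ for all $s$. It is a group with $\mathbb Z^n\subset\Gamma\subset p^{-E}\mathbb Z^n$. The class of $\boldsymbol v$ modulo $\mathbb Z^n$ depends only on $a\bmod p^E$, and $v_0$ determines this residue. Thus $\Gamma$ is a lattice of covolume $p^{-E}$. By Minkowski's convex body theorem, it contains $\boldsymbol v\ne\boldsymbol 0$ with $\|\boldsymbol v\|_\infty\le p^{-E/n}$.

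Define
$$\mathcal S(v_0,\dots,v_{n-1})=(v_1,\dots,v_{n-1},2v_0).$$
Replacing $a$ by an integer congruent to $a\theta$ modulo $p^E$ shows that $\mathcal S\Gamma\subset\Gamma$.

We have $\mathcal S^n=2I$, and $X^n-2$ is irreducible over $\mathbb Q$ by Eisenstein's criterion. So $\mathbb Q^n$ is a vector space over the field $\mathbb Q[X]/(X^n-2)$, with $X$ acting as $\mathcal S$. It follows that the rational vectors $\boldsymbol v,\mathcal S\boldsymbol v,\dots,\mathcal S^{n-1}\boldsymbol v$ are linearly independent over $\mathbb Q$, and hence form a basis of $\mathbb R^n$. Each has sup norm at most $2p^{-E/n}$.

Expand $(c_0,\dots,c_{n-1})$ in this basis and round the coefficients to the nearest integers. The result is a point of $\Gamma$ within $np^{-E/n}$ of $(c_0,\dots,c_{n-1})$ in the sup norm. ∎

**Proposition 3.3.** *Let $p,n,E,\theta$ be as above, $D\in\mathbb N^+$, and $\kappa\ge E+D+1$ an integer. For all real numbers $c_{\ell,s}$, where $0\le\ell\le D$ and $0\le s<n$, there is $\alpha\in p^{-\kappa(D+1)}\mathbb Z$ such that every $z\in\mathcal R_n$ satisfies*
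$$\Big\|\chi_p\big(\alpha\exp_p(p^\kappa z(\theta))\big)-\sum_{\ell=0}^D\sum_{s=0}^{n-1}c_{\ell,s}\,(z^\ell)_s\Big\|_{\mathbb T}\le n\,p^{-E/n}\sum_{\ell=0}^D\|z^\ell\|_1 .$$

**Proof.** Put $\beta_\ell=p^{\kappa\ell}/\ell!$. Suppose $\ell>k$ and $0\le k\le D$. Since $\operatorname{ord}_p(\ell!)\le\ell$,
$$\operatorname{ord}_p(\beta_\ell/\beta_k)\ge\kappa(\ell-k)-\ell=(\kappa-1)(\ell-k)-k\ge E.\tag{7}$$
We take
$$\alpha=\sum_{k=0}^D\frac{a_k}{p^E\beta_k}\in p^{-\kappa(D+1)}\mathbb Z,$$
with integers $a_k$ to be chosen. By (7), the terms with $k<\ell$ contribute elements of $\mathbb Z_p$ to $\alpha\beta_\ell$. Therefore $\alpha\beta_\ell\in\mathbb Z_p$ for $\ell>D$, while for $\ell\le D$,
$$\chi_p(\alpha\beta_\ell\theta^s)=\chi_p(a_\ell\theta^sp^{-E})+\sum_{k=\ell+1}^D\chi_p\Big(\frac{a_k\beta_\ell\theta^s}{p^E\beta_k}\Big).$$
Choose $a_D,a_{D-1},\dots,a_0$ in this order. When $a_\ell$ is chosen, the last sum is already fixed. Proposition 3.2 thus lets us achieve
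$$\|\chi_p(\alpha\beta_\ell\theta^s)-c_{\ell,s}\|_{\mathbb T}\le np^{-E/n}\qquad\text{for all }\ell\le D,\ s<n.\tag{8}$$

In the convergent series $\alpha\exp_p(p^\kappa z(\theta))=\sum_\ell\alpha\beta_\ell z(\theta)^\ell$, the tail $\ell>D$ lies in $\mathbb Z_p$. Also $z(\theta)^\ell=\sum_s(z^\ell)_s\theta^s$, with integer coefficients. Hence
$$\chi_p\big(\alpha\exp_p(p^\kappa z(\theta))\big)=\sum_{\ell=0}^D\sum_{s=0}^{n-1}(z^\ell)_s\,\chi_p(\alpha\beta_\ell\theta^s),$$
and (8) completes the proof. ∎

We can now encode ridge polynomials with a common degree bound, using one prime.

**Proposition 3.4.** *Let $Q_1,\dots,Q_m$ be real polynomials of degree at most $D\in\mathbb N^+$, bounded by $1$ on $[-1,1]$, and let $u_j(\boldsymbol x)=b_{j0}+\sum_{i=1}^db_{ji}x_i$. Let $p$ be an odd prime, and let $n>2m$ satisfy $n\equiv1\pmod{p(p-1)}$. Let $U\ge2$ be an integer that bounds $d$, $n$, $D$, and all $|b_{ji}|$. Put*
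$$K=U^{15},\qquad E=\lceil46\,nD\log_pU\rceil,\qquad q=p^{\kappa(D+1)},$$
*where $\kappa\ge E+D+1$ is an integer. Then there are integers $A,g_1,\dots,g_d$, with $g_i\equiv1\pmod{p^\kappa}$, such that*
$$\Big\|\frac Aq\prod_{i=1}^dg_i^{\lfloor Kx_i\rfloor}-\sum_{j=1}^mQ_j(u_j(\boldsymbol x))\Big\|_{\mathbb T}\le U^{-6}$$
*whenever $\boldsymbol x\in[0,1]^d$ and $|u_j(\boldsymbol x)|\le1$ for all $j$.*

**Proof.** We have $2^n\equiv2$ and $n2^{n-1}\not\equiv0$ modulo $p$. By Hensel's lemma, there is $\theta\in\mathbb Z_p$ with $\theta^n=2$. We also use the complex roots $\zeta_j=2^{1/n}e^{2\pi\mathrm ij/n}$ for $1\le j\le m$.

**Step 1: Pack the directions.** For $0\le i\le d$, consider the real polynomial
$$\sum_{s=0}^{n-1}\Big(2^{-s/n}\,\frac2n\sum_{j=1}^mKb_{ji}\cos\frac{2\pi js}n\Big)X^s .$$
Its value at $\zeta_j$ is $Kb_{ji}$. This follows from the orthogonality of the characters of $\mathbb Z/n\mathbb Z$, because $0<j+j'<n$ for $1\le j,j'\le m$. Rounding its coefficients to the nearest integers gives $\Omega_i\in\mathcal R_n$. Since $|\zeta_j|^s\le2$,
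$$|\Omega_i(\zeta_j)-Kb_{ji}|\le n,\qquad\|\Omega_i\|_1\le2mKU+n/2\le2KU^2 .$$

For $\boldsymbol x\in[0,1]^d$, put $k_0=K$, $k_i=\lfloor Kx_i\rfloor$, and $z=\sum_{i=0}^dk_i\Omega_i$. Then
$$\big|K^{-2}z(\zeta_j)-u_j(\boldsymbol x)\big|\le\frac{dU+(d+1)n}K\le\frac{3U^2}K,\qquad\|z\|_1\le4K^2U^3\le U^{35}.$$
If $|u_j(\boldsymbol x)|\le1$ for all $j$, then (3) gives
$$\Big|\sum_{j=1}^mQ_j\big(K^{-2}z(\zeta_j)\big)-\sum_{j=1}^mQ_j(u_j(\boldsymbol x))\Big|\le m\big(e^{3U^4/K}-1\big)\le6U^{-10}\le\tfrac12U^{-6}.\tag{9}$$

**Step 2: Read the polynomials at the $p$-adic root.** Write $Q_j(K^{-2}t)=\sum_{\ell=0}^D\gamma_{j,\ell}t^\ell$, and put $c_{\ell,s}=\operatorname{Re}\sum_j\gamma_{j,\ell}\zeta_j^s$. These numbers do not depend on $\boldsymbol x$. Evaluation at $\zeta_j$ is a ring homomorphism on $\mathcal R_n$, so
$$\sum_{\ell,s}c_{\ell,s}(z^\ell)_s=\operatorname{Re}\sum_{j=1}^mQ_j\big(K^{-2}z(\zeta_j)\big).$$
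Let $\alpha$ be given by Proposition 3.3. By (6), $\|z^\ell\|_1\le U^{36D}$ for $\ell\le D$. The error in that proposition is therefore at most
$$n\,U^{-46D}(D+1)U^{36D}\le2U^{-8}\le\tfrac12U^{-6}.$$
Together with (9), this yields
$$\Big\|\chi_p\big(\alpha\exp_p(p^\kappa z(\theta))\big)-\sum_{j=1}^mQ_j(u_j(\boldsymbol x))\Big\|_{\mathbb T}\le U^{-6}.$$

**Step 3: Pass to integers.** Choose integers
$$A\equiv q\alpha\exp_p\big(p^\kappa K\Omega_0(\theta)\big),\qquad g_i\equiv\exp_p\big(p^\kappa\Omega_i(\theta)\big)\pmod{q\mathbb Z_p}.$$
Then $g_i\equiv1\pmod{p^\kappa}$. The number $\frac Aq\prod_{i=1}^dg_i^{k_i}\in\mathbb Z[1/p]$ differs from $\alpha\exp_p(p^\kappa z(\theta))$ by an element of $\mathbb Z_p$. Its class modulo $1$ is therefore $\chi_p(\alpha\exp_p(p^\kappa z(\theta)))$. ∎

**Proof of Theorem 3.1.**

**Step 1: Set up.** Let $S=4H^2$ and $Q_j=P_j/S+1/(2m)$. Then $|Q_j|\le1$ on $[-1,1]$, and
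$$\widetilde F:=\sum_{j=1}^mQ_j(u_j)=\frac12+\frac1S\sum_{j=1}^mP_j(u_j)\in\Big[\frac14,\frac34\Big]\qquad\text{on }G.$$
Let $D_*=\max_jD_j$. For $h\ge1$, define
$$I_h=\{j:\ 2^{-h}D_*<D_j\le2^{1-h}D_*\},\qquad m_h=|I_h|,\qquad\Delta_h=\lfloor2^{1-h}D_*\rfloor .$$
Below, $h$ ranges over the indices with $I_h\ne\emptyset$. They satisfy $h\le\lfloor\log D_*\rfloor+1\le D_*$.

Let $p_h\le Ch^2$ be the $h$-th odd prime. Let $n_h$ be the least integer greater than $2m_h$ that is congruent to $1$ modulo $p_h(p_h-1)$. Then $p_h<n_h\le2m_h+p_h^2$, and
$$\sum_hn_h\Delta_h^2\le8\sum_jD_j^2+D_*^2\sum_hp_h^2\,4^{1-h}\le C\sum_jD_j^2 .\tag{10}$$
Choose $U=H^{C_0}$, where the absolute positive integer $C_0$ is large enough that $n_h\le U$ for all $h$. Put $K=U^{15}$ and $k_i=\lfloor Kx_i\rfloor$.

**Step 2: Encode each group.** Put
$$M=\prod_h(p_h-1),\qquad g=2^M,\qquad\nu_h=\operatorname{ord}_{p_h}(g-1)\ge1 .$$
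Applying (2) to the base $2^{p_h-1}$ gives
$$p_h^{\nu_h}\le2^{p_h}M.\tag{11}$$
Apply Proposition 3.4 to the group $I_h$, with the parameters $p_h,n_h,\Delta_h$ and
$$E_h=\lceil46\,n_h\Delta_h\log_{p_h}U\rceil,\qquad\kappa_h=E_h+\Delta_h+\nu_h,\qquad q_h=p_h^{\kappa_h(\Delta_h+1)}.$$
Call the resulting integers $A_h$ and $g_{h,i}$. There are at most $U$ groups, so
$$\Big\|\sum_h\frac{A_h}{q_h}\prod_{i=1}^dg_{h,i}^{k_i}-\widetilde F\Big\|_{\mathbb T}\le U^{-5}\le\frac1{4H^3}\qquad\text{on }G.\tag{12}$$

**Step 3: Merge the groups into one exponential.** Since $\kappa_h\ge\nu_h$, we have $g_{h,i}\equiv1\pmod{p_h^{\nu_h}}$. By the consequence of (2), $g_{h,i}$ is a power of $g$ modulo $q_h$, and the order of $g$ modulo $q_h$ is a power of $p_h$. These orders are pairwise coprime. The Chinese remainder theorem therefore gives integers $t_i\ge0$ with
$$g^{t_i}\equiv g_{h,i}\pmod{q_h}\qquad\text{for all }h .$$
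Let $q=\prod_hq_h$, which is odd. Let $w_i<q$ be the residue of $Mt_i$ modulo the order of $2$ in $(\mathbb Z/q\mathbb Z)^\times$. Choose $A\in\{0,\dots,q-1\}$ with $A/q\equiv\sum_hA_h/q_h\pmod1$. With $y=2^{\sum_iw_ik_i}$,
$$\frac Aq\,y\equiv\sum_h\frac{A_h}{q_h}\prod_{i=1}^dg_{h,i}^{k_i}\pmod1 .$$
On $G$ we have $\widetilde F\in[\frac14,\frac34]$, and the error in (12) is less than $\frac14$. Hence $|\{Ay/q\}-\widetilde F|\le1/(4H^3)$ there. Multiplying by $S$ gives the required error bound.

**Step 4: Count the digits.** By (11) and $p_h<n_h\le U$,
$$\begin{aligned}\log q_h&\le2\Delta_h\big(46\,n_h\Delta_h\log U+(\Delta_h+1)\log p_h+p_h+\log M\big)\\&\le Cn_h\Delta_h^2\log U+2\Delta_h\log M .\end{aligned}$$
Moreover, $\log M\le D_*\log U$ and $\sum_h\Delta_h\le2D_*$. Summing over $h$ and using (10), we obtain $\log q\le C\log H\sum_jD_j^2$. The definitions of $K$ and $q$ involve only $H$ and the $D_j$. ∎

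### 3.4. Proof of Theorem 2.1

Put
$$m=\Big\lfloor\frac{\varepsilon^{-2}}{800\ln(1/\varepsilon)}\Big\rfloor,\qquad\lambda=24\ln(8m),\qquad\tau=\sqrt{\lambda/d}.$$
For suitable constants in the hypotheses, we have $m\ge1$, $\lambda\le48\ln(1/\varepsilon)$, and $\tau\le1$. In particular, $m\lambda<1/(16\varepsilon^2)$.

By Hoeffding's inequality and greedy selection, there is a set $\mathcal C\subset\{\pm1\}^d$ with $|\mathcal C|\ge\frac12e^{d/8}$ whose pairwise Hamming distances lie in $[d/4,3d/4]$. For $\boldsymbol v\in\mathcal C$, let $\psi_{\boldsymbol v}(\boldsymbol x)=\cos(\tau\boldsymbol v\cdot\bar{\boldsymbol x})$. Then $\psi_{\boldsymbol v}/\sqrt\lambda\in\mathcal B_2^d$. If $\boldsymbol v$ and $\boldsymbol v'$ have Hamming distance $h$, then
$$\langle\psi_{\boldsymbol v},\psi_{\boldsymbol v'}\rangle=\frac12\Big(\frac{\sin\tau}\tau\Big)^h+\frac12\Big(\frac{\sin\tau}\tau\Big)^{d-h}.$$
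This is at least $\frac12$ when $\boldsymbol v=\boldsymbol v'$. Otherwise it lies in $[0,1/(8m)]$, because $0<\sin\tau/\tau\le e^{-\tau^2/6}$. Hence a signed sum of $k$ distinct functions $\psi_{\boldsymbol v}$, with $m\le k\le2m$, has squared norm at least $k/2-k^2/(8m)\ge m/4$.

Since $d\ge C\log(1/\varepsilon)$, the set $\mathcal C$ contains $m$ disjoint blocks of a common size $Q\ge4e^{d/16}$. Choosing one vector $\boldsymbol v_j$ from each block defines a function
$$\frac1{m\sqrt\lambda}\sum_{j=1}^m\psi_{\boldsymbol v_j}\in\mathcal B_2^d .$$
At most $2^mQ^{m/2}$ choices differ from a given one in fewer than $m/2$ blocks. Greedy selection thus gives at least $(\sqrt Q/2)^m\ge e^{md/32}$ choices that pairwise differ in at least $m/2$ blocks. The corresponding functions are at distance at least $1/(2\sqrt{m\lambda})>2\varepsilon$ from one another. Therefore $|\mathscr F|\ge e^{md/32}$. ∎

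## 4. Simulation of deeper networks

An exponential neuron followed by a floor neuron can also pass a whole layer on to the next such pair. The simulation below is exact and allows arbitrary activations. Its cost in bits is polynomial, though no longer nearly linear.

A *quantized network* of width $N$ and depth $L$ is a function $F$ on $[0,1]^d$ defined by
$$\boldsymbol h_0=(\lfloor Kx_i\rfloor)_{i=1}^d,\qquad\boldsymbol s_\ell=\boldsymbol W_\ell\boldsymbol h_{\ell-1},\qquad\boldsymbol h_\ell=\big(\rho_{\ell,j}(s_{\ell,j})\big)_{j=1}^N,\qquad F=\boldsymbol W_{L+1}\boldsymbol h_L,$$
for $1\le\ell\le L$. The matrices have integer entries. The functions $\rho_{\ell,j}:\mathbb Z\to\mathbb Z$ are arbitrary and absorb the biases. The network has *range* $M$ if $|s_{\ell,j}|\le M$ and $|F|\le M$ on the cube.

A *chain* of length $L$ is a function $\phi$ defined by
$$t_1=\sum_{i=1}^dw_i\,\sigma_1(Kx_i),\qquad t_{\ell+1}=\sigma_1\big(a_\ell\,\sigma_2(Bt_\ell)\big),\qquad\phi=t_{L+1}-R\Big\lfloor\frac{t_{L+1}+M}R\Big\rfloor .\tag{13}$$
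Here $K,B,R\ge1$ and $M,w_i\ge0$ are integers, and $a_1,\dots,a_L$ are positive rationals. The last floor equals $\sigma_1\big((a_L\sigma_2(Bt_L)+M)/R\big)$. A chain is therefore a FLES network with $2L+1$ hidden layers of widths $(d,1,\dots,1,2)$.

**Theorem 4.1.** *Every quantized network of width $N$, depth $L$, and integer range $M\ge\max\{N,2\}$ coincides on $[0,1]^d$ with a chain of length $L$. In this chain, $w_i<R$, both $B$ and $\log R$ are at most $CN\log M$, and the numerator and denominator of each $a_\ell$ have at most $CN^2M\log^2M$ bits.*

The hidden values of a chain grow like a tower of exponentials, so one might expect chains to be much stronger than ordinary networks. The next theorem shows that they are not. Recall that non-uniform $\mathsf{TC}^0$ consists of the sequences of Boolean functions computed by circuits of majority and negation gates with bounded depth and polynomial size.

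**Theorem 4.2.** *A sequence $f_d:\{0,1\}^d\to\{0,1\}$ belongs to non-uniform $\mathsf{TC}^0$ if and only if it is computed by chains of bounded length whose parameters have $d^{\mathcal O(1)}$ bits in total.*

This theorem concerns chains, in which every exponent is an integer. We do not claim it for arbitrary FLES networks.

The simulation rests on the following proposition, which stores several tables in one short rational number.

**Proposition 4.3.** *Let $T_j:\mathbb Z\to\{0,\dots,R-1\}$ have period $r_j$ for $j=1,\dots,N$, and let $b\ge4NR$ be an integer. There is a rational $a\in[R,3NR]$, with denominator dividing $\prod_j(b^{r_j}-1)$, such that*
$$\lfloor a\,b^t\rfloor\equiv\sum_{j=1}^NT_j(t)\pmod R\qquad\text{for all integers }t\ge0 .$$

**Proof.** Put $\tau(k)=\sum_j\lceil bT_j(k)/R\rceil\in[0,Nb]$ and
$$a=R+R\sum_{k\ge0}\tau(k)\,b^{-k-1}\in[R,3NR].$$
The $j$-th summand of $\tau$ has period $r_j$, so its contribution has denominator dividing $b^{r_j}-1$. For $t\ge0$,
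$$ab^t=R\Big(b^t+\sum_{0\le k<t}\tau(k)b^{t-k-1}\Big)+\frac Rb\,\tau(t)+R\sum_{k>t}\tau(k)b^{t-k-1}.$$
The first term is an integer multiple of $R$. The second exceeds $\sum_jT_j(t)$ by a number in $[0,NR/b]\subset[0,\frac14]$. The third lies in $[0,NR/(b-1)]\subset[0,\frac13]$. Taking the floor proves the claim. ∎

**Proof of Theorem 4.1.**

**Step 1: Set up.** Let $r_1,\dots,r_N$ be the first $N$ primes greater than $2M$. They are at most $CM\log M$. Put $R=\prod_jr_j$, and let $b=2^B$ be the least power of $2$ with $b\ge4NR$. Then $B$ and $\log R$ are at most $CN\log M$.

Regard $\boldsymbol W_{L+1}$ as a matrix with $N$ identical rows, and write $s_{L+1,j}=F$ for all $j$. By the Chinese remainder theorem, choose $c_{\ell,i}\in\{0,\dots,R-1\}$ with
$$c_{\ell,i}\equiv(\boldsymbol W_\ell)_{ji}\pmod{r_j}\qquad\text{for all }j .$$
We shall arrange that
$$t_\ell\ge0\quad\text{and}\quad t_\ell\equiv s_{\ell,j}\pmod{r_j}\qquad\text{for all }j\text{ and }1\le\ell\le L+1.\tag{14}$$
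The choice $w_i=c_{1,i}$ gives (14) for $\ell=1$.

**Step 2: Advance one layer.** For $t\in\mathbb Z$, let $[t]_j$ be the representative of $t$ modulo $r_j$ in $(-r_j/2,r_j/2)$. Let $a_\ell$ be given by Proposition 4.3 for
$$T_j(t)=c_{\ell+1,j}\,\rho_{\ell,j}([t]_j)\bmod R .$$
If (14) holds for $\ell$, then $[t_\ell]_j=s_{\ell,j}$, because $|s_{\ell,j}|\le M<r_j/2$. Hence
$$t_{\ell+1}\equiv\sum_jc_{\ell+1,j}h_{\ell,j}\pmod R .$$
Reducing modulo each prime gives (14) for $\ell+1$.

**Step 3: Read the output.** By (14), $t_{L+1}\equiv F\pmod R$. Since $0\le F+M<R$, formula (13) gives $\phi=F$. The denominator of $a_\ell$ has at most $B\sum_jr_j\le CN^2M\log^2M$ bits. The numerator obeys a bound of the same order, because $a_\ell\le3NR$. ∎

**Proof of Theorem 4.2.** After inserting identity gates, a $\mathsf{TC}^0$ circuit is a quantized network with $K=1$, bounded depth, and polynomial width and range. Theorem 4.1 turns it into a chain of the required size.

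Conversely, consider a chain whose parameters have $Z$ bits in total, and write $a_\ell=A_\ell/q_\ell$. Put $R_{L+1}=R$. For $\ell=L,\dots,1$, put $Q_\ell=q_\ell R_{\ell+1}$ and let $R_\ell$ be Euler's totient of $Q_\ell$. All these integers are at most $2^Z$. Our circuit computes the pairs
$$\big(t_\ell\bmod R_\ell,\ \min\{t_\ell,4Z\}\big),\qquad\ell=1,\dots,L+1 .$$
We use the fact that iterated addition, iterated multiplication, and division with remainder of binary integers belong to $\mathsf{TC}^0$ [7]. It gives the first pair from the input, and the output from the last pair. It remains to pass from one pair to the next.

If $t_\ell<4Z$, the next pair is read from a hard-wired table with $4Z$ entries.

If $t_\ell\ge4Z$, then $t_{\ell+1}\ge2^{3Z}-1\ge4Z$, which determines the second component. The first component is
$$t_{\ell+1}\bmod R_{\ell+1}=\Big\lfloor\frac{A_\ell2^{Bt_\ell}\bmod Q_\ell}{q_\ell}\Big\rfloor .$$
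For $k\ge Z$, the residue $2^k\bmod Q_\ell$ depends only on $k\bmod R_\ell$. Indeed, $2^k$ is divisible by the $2$-part of $Q_\ell$, and Euler's theorem applies to the odd part. Writing $t_\ell\bmod R_\ell=\sum_i\xi_i2^i$ in binary, we obtain
$$A_\ell2^{Bt_\ell}\equiv A_\ell2^{ZR_\ell}\prod_{i:\ \xi_i=1}2^{B2^i}\pmod{Q_\ell}.$$
Modulo $Q_\ell$, the right side is a product of at most $Z+1$ hard-wired residues, selected by the bits $\xi_i$. Each transition thus has constant depth and size polynomial in $Z$. Since $L$ is bounded and $Z=d^{\mathcal O(1)}$, the sequence belongs to $\mathsf{TC}^0$. ∎

## 5. Conclusion

The three-hidden-layer FLES architecture was introduced as a way to read a table of function values. We have shown that it can also evaluate a wide hidden layer directly, through arithmetic modulo an odd integer. With $d+3$ neurons, it approximates the high-dimensional Barron class in $L^2$ using a number of bits that is optimal up to logarithmic factors. Longer chains reproduce deeper quantized networks exactly, and chains of bounded length and polynomial bit size compute precisely non-uniform $\mathsf{TC}^0$. It remains open whether the logarithmic gap can be closed, what the optimal bit length is in the uniform norm, and whether such weights can be learned efficiently from data.
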